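# Class Probability Estimation at Finite Accuracy: A Logarithmic Law for Graph Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much graph volume is needed to estimate a class probability to accuracy $\epsilon$. With three or more classes, the volume involves products of singular values of the derivative and can far exceed the total variation. We show that an estimator can avoid all of these products at the price of a factor $\log(1/\epsilon)$, and we identify the resulting effective penalty up to constants independent of the number of classes. We also prove a linear lower semicontinuity estimate for graph volume. For a class probability of slope $A$ and rank $r\ge2$, its optimal constant is $\exp(\Theta(A^{r-1}))$. As a consequence, volume regularization can force the oscillation it is meant to suppress: for smooth, noise-free multiclass targets, every near-minimizer has total variation logarithmically larger than that of the target, until the regularization parameter becomes exponentially small.

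## 1. Introduction

A regularizer for classification should prefer estimators that vary no more than the data require. Bai, Rosenberg, Wu and Sclaroff (2015) proposed to penalize a class probability estimator $f:\mathcal X\to\Delta^{L-1}$ by the volume of its graph. Their motivation is that rapid oscillations make the graph large. Earlier geometric methods penalize a decision boundary (Varshney & Willsky, 2010), whereas this penalty has the same definition for every number $L$ of classes.

For two classes, graph volume differs from total variation by at most the volume of $\mathcal X$. The new feature of the multiclass penalty is that it also charges for the higher minors of $Df$. A class probability $\eta$ with slope $A$ in $r$ independent directions has total variation of order $A$, but volume of order $A^r$.

A learning method, however, only has to come close to $\eta$. In this work we ask: *how much of the volume of $\eta$ must an $\epsilon$-accurate estimator pay?* In the situation just described, the answer is
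$$\min\{A^r,\ A\log(1/\epsilon)\}.$$
The second option is realized by estimators that take values in a tree inside the simplex. They have small volume and large oscillations, and the regularizer prefers them to the truth.

The contributions of this paper are:

- Two-sided bounds for the least volume of an $\epsilon$-accurate estimator, through an explicit function of the singular values of $D\eta$ (Theorem 1).
- A quantitative form, for smooth limits, of the Acerbi–Dal Maso semicontinuity theorem for graph volume, with a constant of optimal exponential order (Theorem 2).
- A scaling law for the regularized learning problem, with a regime in which all near-minimizers oscillate and a regime in which their gradients are accurate (Theorem 3).

## 2. Overview of Results

Following Bai et al., we ignore boundary effects, and we take $\mathcal X=\mathbb R^N/\mathbb Z^N$ with $N\ge2$. Let $\mathcal M$ be the set of smooth maps from $\mathcal X$ to the simplex $\Delta^{L-1}\subset\mathbb R^L$. We write $|\cdot|$ for Euclidean norms and Lebesgue measure, and $\|\cdot\|_p$ for the norm of $L^p(\mathcal X)$. Unless stated otherwise, the positive constants $c,C$ depend only on $N$. The symbol $\asymp$ denotes equality up to constant factors.

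### 2.1. Variational formulation

For an $L\times N$ matrix $M$, let $\sigma_1\ge\dots\ge\sigma_N\ge0$ be the square roots of the eigenvalues of $M^TM$, and put $s_j=\sqrt{1+\sigma_j^2}$. The volume element is
$$J(M)=\sqrt{\det(I+M^TM)}=s_1\cdots s_N=\Big(\sum_{k=0}^N|\wedge^kM|^2\Big)^{1/2},\tag{1}$$
where $\wedge^kM$ is the array of $k\times k$ minors. The geometric penalty and the total variation are
$$\mathcal P_G(f)=\int_{\mathcal X}J(Df)\,dx,\qquad \mathrm{TV}(f)=\int_{\mathcal X}|Df|\,dx\le\mathcal P_G(f).$$
Our object of study is the *volume at accuracy $\epsilon$*,
$$V_\epsilon(\eta)=\inf\{\mathcal P_G(f):f\in\mathcal M,\ \|f-\eta\|_1\le\epsilon\}.$$
For $A\ge2$, call $\eta\in\mathcal M$ *$A$-regular* if $|D\eta|\le A$ and $|D^2\eta|\le A^2$ everywhere.

### 2.2. The effective penalty

For $\ell>0$, define
$$W_\ell(M)=\min\Big\{s_1s_2\cdots s_N,\ \frac{\ell\,s_1}{\log(2s_1/s_2)}\Big\}.$$

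**Theorem 1.**

*(i) For every $\eta\in\mathcal M$ and $\epsilon>0$,*
$$V_\epsilon(\eta)\le1+C\,\mathrm{TV}(\eta)\log\big(2+\mathrm{TV}(\eta)/\epsilon\big).$$

*(ii) There is $C_0=C_0(N)$ such that, if $\eta$ is $A$-regular, $0<\epsilon\le A^{-C_0}$ and $\ell=\log(1/\epsilon)$, then*
$$c\int_{\mathcal X}W_\ell(D\eta)\,dx\ \le\ V_\epsilon(\eta)\ \le\ C\int_{\mathcal X}W_\ell(D\eta)\,dx+C\,\mathrm{TV}(\eta)\log A.\tag{2}$$

See Appendix A for the proof. The last term of (2) does not depend on $\epsilon$, and Appendix C.4 shows that its order cannot be improved in general.

As an example, let $N=2$, and let $\eta$ wind around a fixed product of two circles in $\Delta^4$ with integer frequencies $A_1\ge A_2\ge2$. If $A_2\ge\log A_1$ and $\ell\ge C\log^2A_1$, the last term of (2) is absorbed, and
$$V_\epsilon(\eta)\asymp A_1\min\Big\{A_2,\ \frac{\log(1/\epsilon)}{\log(2A_1/A_2)}\Big\}.$$

Theorem 1 loses constant factors. The next result shows when the full volume must be paid. Let $\xi_f(x)$ be the unit $N$-vector orienting the tangent plane of the graph of $f$ over $x$.

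**Theorem 2.** *Let $2\le r\le N$. If $\eta$ is $A$-regular and $\operatorname{rank}D\eta\le r$ everywhere, then every $f\in\mathcal M$ satisfies*
$$\mathcal P_G(f)\ \ge\ \mathcal P_G(\eta)+\frac1{16}\int_{\mathcal X}|\xi_f-\xi_\eta|^2J(Df)\,dx-e^{CA^{r-1}}\|f-\eta\|_1.\tag{3}$$
*If $L\ge r+1$, the exponent $CA^{r-1}$ cannot be replaced by $o(A^{r-1})$, even if the integral is omitted.*

The inequality is proved in Appendix B, and its optimality in Appendix C.1. For two classes, convexity of $\mathcal P_G$ and integration by parts give $\mathcal P_G(f)\ge\mathcal P_G(\eta)-CA^2\|f-\eta\|_1$. Adding a third class therefore changes the best constant from polynomial to exponential.

### 2.3. Further related work

Graph volume was used earlier to regularize color images (Sochen et al., 1998). Convergence rates for polyconvex regularizers, under source conditions, appear in Kirisits & Scherzer (2016).

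The closest work concerns the $L^1$ relaxation of graph volume. Acerbi & Dal Maso (1994) proved that the relaxation agrees with the volume on smooth maps, which in our notation says $V_\epsilon(\eta)\to\mathcal P_G(\eta)$. They also confirmed De Giorgi's prediction that the relaxation is nonlocal. The idea of avoiding a Jacobian by paying for thin walls comes from their examples. Later work computed the relaxation for particular singular maps (Bellettini & Paolini, 2010; Scala, 2019; Bellettini et al., 2021) and studied stronger topologies (Scala, 2025; Mucci & Scala, 2026). These results concern the limit $\epsilon\to0$. We know of no earlier version of the finite-accuracy bounds (2) or (3).

Hierarchical partitions give tree approximations of finite metrics with logarithmic stretch (Bartal, 1996; Fakcharoenphol et al., 2004), and a logarithm is necessary for spanning trees of the square grid (Alon et al., 1995). Theorem 1(i) is a continuum version of that construction. Our lower bounds apply to arbitrary smooth estimators, which may mix derivatives of all ranks, and they capture the anisotropic factor $\log(2s_1/s_2)$.

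Factorization of Lipschitz maps through trees is studied by Esmayli & Hajłasz (2021) and David & Schul (2021). Braides et al. (2026) approximate planar maps by network-valued maps with bounded $W^{1,p}$ energy for $1<p<2$. No logarithm appears there because the approximations may have vortices, whose filling graph volume would charge for.

Two of our tools are standard: averaging over truncation levels (see, e.g., Fonseca & Müller, 1992) and bounding volume by a closed form (Harvey & Lawson, 1982). Tsai & Wang (2026) construct calibrations for minimal graphs under restrictions on the singular values. Theorem 2 requires neither minimality nor small slope.

## 3. Example Formulation: Periodic Class Probabilities

Fix $\eta\in\mathcal M$ with $r=\max_x\operatorname{rank}D\eta(x)\ge2$. Three classes suffice for this. For an integer $A\ge2$, let the true class probability be $\eta_A(x)=\eta(Ax)$. It repeats on $A^N$ *period cells* of side $1/A$, and
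$$\mathrm{TV}(\eta_A)\asymp A,\qquad \mathcal P_G(\eta_A)\asymp A^r.$$
In this section and in Appendix C, constants may depend on $\eta$, but on nothing else.

### 3.1. The regularized problem

We use the objective from the consistency analysis of Bai et al.,
$$\mathcal P(f)=\|f-\bar z\|_2^2+\lambda\mathcal P_G(f).$$
There $\bar z(x)$ is the average of the one-hot labels of the $k$ training points nearest to $x$. We allow any measurable $\bar z:\mathcal X\to\Delta^{L-1}$, including the noise-free choice $\bar z=\eta_A$.

**Theorem 3.** *There are $\ell_0,c,C>0$ with the following property. Suppose that $\ell:=\log\frac1{\lambda A}\ge\ell_0$ and $\|\bar z-\eta_A\|_2^2\le\lambda A$.*

*(a) We have $\inf_{\mathcal M}\mathcal P\asymp\lambda A\min\{\ell,A^{r-1}\}$.*

*(b) If $\ell\le cA^{r-1}$, every $f\in\mathcal M$ with $\mathcal P(f)\le2\inf_{\mathcal M}\mathcal P$ satisfies*
$$\|f-\eta_A\|_2^2\le C\ell e^{-\ell}\qquad\text{and}\qquad\mathrm{TV}(f)\asymp\ell\cdot\mathrm{TV}(\eta_A).$$
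*Moreover, at least half of the period cells contain a point where $|f-\eta_A|\ge c$.*

*(c) If $\ell\ge CA^{r-1}$ and $\|\bar z-\eta_A\|_2\le\lambda$, every $f\in\mathcal M$ with $\mathcal P(f)\le\mathcal P(\eta_A)$ satisfies $\mathrm{TV}(f-\eta_A)\le\lambda^{1/5}$.*

Appendix C contains the proof. We do not assume that a smooth global minimizer exists, but (b) and (c) apply to one if it does.

Part (b) has no binary counterpart. For $L=2$ and nonconstant $\eta$, we have $\mathcal P(\eta_A)\le C\lambda A$, so every such near-minimizer has $\mathrm{TV}(f)\le C\,\mathrm{TV}(\eta_A)$.

### 3.2. Sample size

Suppose that $m\ge A^N$ inputs are drawn independently and uniformly, with labels drawn from $\eta_A$, and that $\bar z$ is the nearest neighbor average. Given the inputs, $\bar z(x)$ has variance at most $1/k$. Its bias is at most $CAR$, where $R$ is the distance from $x$ to its $k$-th neighbor. The ball of radius $R$ has expected measure $k/(m+1)$, so Jensen's inequality gives
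$$\mathbb E\|\bar z-\eta_A\|_2^2\le1/k+CA^2(k/m)^{2/N}.$$
Put $\delta=(A^N/m)^{1/(N+2)}$, and take $k=\lceil\delta^{-2}\rceil$ and $\lambda=\delta/A$. By Markov's inequality, the hypothesis on $\bar z$ holds with probability at least $1-C\delta$. On this event, all near-minimizers have
$$\mathrm{TV}(f)\asymp\log(m/A^N)\,\mathrm{TV}(\eta_A)\qquad\text{whenever}\qquad CA^N\le m\le A^Ne^{cA^{r-1}}.$$
With this tuning, the oscillation grows with the sample size over an exponentially long range.

## 4. Discussion

The estimators behind our upper bounds resemble decision trees. They are constant on small cells. To pass between adjacent cells, they retreat to the value of a common ancestor and then advance again, all within a thin wall. Their image is one-dimensional, so all higher minors vanish. Each level of the hierarchy costs about $s_1$ per unit volume and can refine the cells by a factor of about $2s_1/s_2$. This accounts for the second expression in $W_\ell$.

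With $\lambda A$ fixed, increasing $A$ amounts to shrinking the feature scale, and it moves the noise-free problem from regime (c) to regime (b). The normalization of the features thus has a qualitative effect on near-minimizers.

These statements concern minimization over all of $\mathcal M$. They are compatible with Bayes consistency, since the $L^2$ error in (b) is small. They do not describe the few steps of RBF gradient descent used in the experiments of Bai et al.

## 5. Conclusion

At accuracy $\epsilon$, multiclass graph volume can be reduced to total variation times a logarithm. For a target of slope $A$ and rank $r$, the full volume is charged only once $\log(1/\epsilon)$ reaches order $A^{r-1}$. Before that point, minimizing volume forces excess oscillation. We have not determined the sharp numerical constants or their best dependence on $N$.

## A. Proof of Theorem 1

The proof has four steps.

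- **Step 1:** Convert a hierarchy of sets into a smooth estimator.
- **Step 2:** Choose hierarchies that give the upper bounds.
- **Step 3:** Prove a lower bound near an affine map.
- **Step 4:** Sum that bound over small cubes.

We use two elementary facts. First, if $|M-M'|\le1$, then $s_j(M)$ and $s_j(M')$ differ by at most $1$, hence by at most a factor $2$. Therefore
$$J(M)\asymp J(M'),\qquad W_\ell(M)\asymp W_\ell(M').\tag{4}$$
Second, in part (ii) we take $C_0\ge3$. Then $\ell\ge\log(4A)\ge\log(2s_1/s_2)$, so
$$1\le s_1(D\eta)\le W_\ell(D\eta)\le(2A)^N.\tag{5}$$

### A.1. Step 1

A *hierarchy* is a finite rooted tree in which each node $\nu$ carries a label $p_\nu\in\Delta^{L-1}$ and a set $E_\nu$, a finite union of closed axis-parallel cubes. The root carries $[0,1]^N$. The sets of the children of a node have disjoint interiors, and their union is the set of that node. Writing $\hat\nu$ for the parent of $\nu$, and $\operatorname{Per}$ for perimeter in $\mathbb R^N$, define
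$$\mathrm{cost}=\sum_{\nu\ne\mathrm{root}}|p_\nu-p_{\hat\nu}|\operatorname{Per}(E_\nu).$$
We denote the center of a cube $Q$ by $x_Q$.

**Lemma 4.** *Given a hierarchy, let $\mathcal K$ be a possibly empty family of leaves that are cubes $Q$ with label $\eta(x_Q)$. Let $f_*$ equal $\eta$ on these cubes, and $p_\nu$ on every other leaf $E_\nu$. Then there are $f_i\in\mathcal M$ with $f_i\to f_*$ in $L^2$ and*
$$\limsup_i\mathcal P_G(f_i)\le1+\mathrm{cost}+C\sum_{Q\in\mathcal K}|Q|\sup_QJ(D\eta).$$

*Proof.* Let $T(t)=\min\{1,\max\{0,t\}\}$, and let $d_\nu$ be the depth of $\nu$. For $\delta>0$, set
$$\phi_\nu(x)=T\big(\delta^{-1}\operatorname{dist}(x,\mathbb R^N\setminus E_\nu)-d_\nu\big),\qquad f_\delta=p_{\mathrm{root}}+\sum_{\nu\ne\mathrm{root}}(p_\nu-p_{\hat\nu})\phi_\nu.$$
If $\phi_\nu(x)>0$, then $\phi_{\hat\nu}(x)=1$, and the functions of the siblings of $\nu$ vanish at $x$. So the nodes with $\phi_\nu(x)>0$ form a path from the root, and only the last can have $\phi_\nu(x)<1$.

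It follows that $f_\delta(x)$ lies on a segment between two labels, and that $\operatorname{rank}Df_\delta\le1$ almost everywhere. The map $f_\delta$ is constant near $\partial[0,1]^N$, so it is a Lipschitz map from $\mathcal X$ to the simplex.

The integral $\int|\nabla\phi_\nu|$ is $\delta^{-1}$ times the measure of $\{0<\phi_\nu<1\}$. Since $E_\nu$ is polyhedral, it tends to $\operatorname{Per}(E_\nu)$ as $\delta\to0$. Using $J(Df_\delta)\le1+|Df_\delta|$, we get $\limsup_{\delta\to0}\mathcal P_G(f_\delta)\le1+\mathrm{cost}$.

Now let $Q=E_\nu\in\mathcal K$ have side $h$, and put
$$\psi=T\big(\delta^{-1}\operatorname{dist}(\cdot,\mathbb R^N\setminus Q)-d_\nu-1\big),\qquad S(x)=x_Q+\psi(x)(x-x_Q).$$
On $\{\psi>0\}$ we have $f_\delta=\eta(x_Q)$. Replace $f_\delta$ there by $\eta\circ S$, which keeps it Lipschitz. The matrix $DS=\psi I+(x-x_Q)\otimes\nabla\psi$ is a rank-one perturbation of $\psi I$, so all its minors are bounded by $C(1+h|\nabla\psi|)$. By (1) and the Cauchy–Binet formula,
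$$\int_QJ(D(\eta\circ S))\le C\sup_QJ(D\eta)\int_Q(1+h|\nabla\psi|)\le C|Q|\sup_QJ(D\eta).$$

The resulting maps converge to $f_*$ boundedly and almost everywhere. Finally, mollify each of them. This preserves the simplex constraint. For fixed $\delta$, the derivatives of the mollifications converge boundedly and almost everywhere, so their volumes converge. A diagonal sequence proves the lemma. ∎

### A.2. Step 2

**Part (i).** Use $n$ generations of dyadic cubes, and label each cube by the mean of $\eta$ over it. The Poincaré inequality on a cube, proved by integrating along segments, has a constant independent of $L$. For a cube $Q$ with parent $\hat Q$, it gives
$$|p_Q-p_{\hat Q}|\operatorname{Per}(Q)\le C\int_{\hat Q}|D\eta|.\tag{6}$$
Thus each generation costs at most $C\,\mathrm{TV}(\eta)$. The Poincaré inequality also gives $\|f_*-\eta\|_1\le C2^{-n}\mathrm{TV}(\eta)$. This is at most $\epsilon/2$ for some $n\le C\log(2+\mathrm{TV}(\eta)/\epsilon)$. Apply Lemma 4 with $\mathcal K=\emptyset$.

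**The upper bound in part (ii).** Begin with the same hierarchy, and stop at the first dyadic side length $h\le(2\sqrt NA^2)^{-1}$. This costs at most $C\,\mathrm{TV}(\eta)\log A$.

Fix a cube $Q$ of side $h$. Put $M=D\eta(x_Q)$ and $s_j=s_j(M)$. On the ball $B_Q$ with center $x_Q$ and radius $\sqrt Nh$, we have $|D\eta-M|\le1$. Give $Q$ a single child with the same set and with label $\eta(x_Q)$. This costs at most $Cs_1|Q|\le CW_\ell(M)|Q|$.

If $W_\ell(M)=J(M)$, put this child in $\mathcal K$. By (4), its contribution in Lemma 4 is at most $CW_\ell(M)|Q|$.

Otherwise, let $b=\lceil2s_1/s_2\rceil$, and let $e$ be a unit eigenvector of $M^TM$ for its largest eigenvalue. On $B_Q$, the derivative of $\eta$ is at most $2s_1$ in every unit direction, and at most $2s_2$ in unit directions orthogonal to $e$.

We describe one round of refinement of a leaf cube $R\subset Q$ with side $h'$ and label $\eta(x_R)$. Divide $R$ into $b^N$ equal cubes $R'$. Call $\langle x_{R'}-x_R,e\rangle$ the *height* of $R'$, and let $t_1<\dots<t_K$ be the distinct heights. Let $E_i$ be the union of the subcubes of height at least $t_i$, with label $\eta(x_R+t_ie)$. The only child of $R$ is $E_1$. The children of $E_i$ are $E_{i+1}$ (if $i<K$) and the subcubes $R'$ of height $t_i$, labeled $\eta(x_{R'})$. All the points at which $\eta$ is evaluated lie in $B_Q$.

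Almost every line parallel to a coordinate axis meets $E_i$ in an interval or not at all. Hence $\operatorname{Per}(E_i)\le2Nh'^{\,N-1}$, and the nodes $E_i$ together cost at most
$$2Nh'^{\,N-1}\cdot2s_1(|t_1|+t_K-t_1)\le Cs_1|R|.$$
For $R'$ of height $t_i$, the vector $x_{R'}-x_R-t_ie$ is orthogonal to $e$ and has length at most $\sqrt Nh'$. So the nodes $R'$ together cost at most
$$b^N\cdot2N(h'/b)^{N-1}\cdot2s_2\sqrt Nh'\le Cbs_2|R|\le Cs_1|R|.$$

Refining all leaves in $Q$ once therefore costs at most $Cs_1|Q|$. Perform
$$\lceil\ell/\log b\rceil\le2\ell/\log(2s_1/s_2)$$
rounds, at total cost at most $CW_\ell(M)|Q|$. The final leaves have side at most $h\epsilon$, so $|f_*-\eta|\le A\sqrt Nh\epsilon\le\epsilon/2$ on $Q$. Summing over $Q$ and using (4) and Lemma 4 gives the upper bound in (2).

### A.3. Step 3

For the rest of the paper, fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

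**Lemma 5.** *There is $c_0=c_0(N)>0$ with the following property. Let $Q$ be a cube of side $h$, let $f:Q\to\mathbb R^L$ be smooth, and let $p+Mx$ be an affine map. Suppose that*
$$0<a_0<a_1\le c_0s_1(M)h,\qquad|\{x\in Q:|f(x)-p-Mx|>a_0\}|\le c_0|Q|.$$
*Then $\int_QJ(Df)\ge c|Q|\,W_{\log(a_1/a_0)}(M)$.*

*Proof.* Add zero coordinates so that $L\ge N$. Choose orthonormal coordinates in which $Mx=(\sigma_1x^1,\dots,\sigma_Nx^N,0,\dots,0)$. On $\mathbb R^N\times\mathbb R^L$, with coordinates $(x,z)$, put
$$u=z-p-Mx,\qquad v^j=\sigma_js_j^{-2}u^j\quad(1\le j\le N).$$
Then $dx^j+dv^j=s_j^{-2}(dx^j+\sigma_jdz^j)$, and
$$|v^j|\le|u|/s_j,\qquad|dv^j|\le1,\qquad\big|d|u|\big|\le s_1,\qquad|dx^j+dv^j|=1/s_j.\tag{7}$$

For $a\in[a_0,a_1]$, set $\rho=a/s_1$, and define a smooth map $G:\mathbb R^{N+L}\to\mathbb R^N$ by
$$G^1=x^1+\chi\Big(\frac{|u|}{2a}\Big)v^1,\qquad G^j=x^j+\chi\Big(\frac{|u|}a\Big)\chi\Big(\frac{|v^j|}\rho\Big)v^j\quad(j\ge2).$$
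The first coordinate is cut off only after all the others have been. From (7) we get, everywhere,
$$|G^j-x^j|\le4\rho,\qquad|dG^j|\le C\quad(1\le j\le N),\qquad|\partial_zG^1|\le C/s_1.\tag{8}$$

Let $F(x)=G(x,f(x))$. If $c_0$ is small, then $|F(x)-x|\le h/4$. By Brouwer degree, $F(Q)$ contains the open concentric cube of side $h/2$. The area formula gives
$$\int_Q|\det DF|\ge2^{-N}|Q|.\tag{9}$$

We now bound the integrand in terms of $t=|u(x,f(x))|/a$. Hadamard's inequality gives $|\det DF|\le J(Df)\prod_j|dG^j|$. By (7), $|dG^1|=1/s_1$ when $t\le2$. For $j\ge2$, we have $|dG^j|=1/s_j$ when $t\le s_j/s_1$. Hence
$$\frac{|\det DF|}{J(Df)}\le\begin{cases}1/J(M),&t\le s_N/s_1,\\ C/(s_1s_2),&s_N/s_1<t\le s_2/s_1,\\ C/s_1,&s_2/s_1<t\le2.\end{cases}$$
When $t>2$, we have $dG^j=dx^j$ for all $j\ge2$, so $\det DF=\partial_1F^1$. By (8), its absolute value is at most $C+CJ(Df)/s_1$. It equals $1$ when $t>4$. In all cases,
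$$|\det DF|\le C\,\mathbf 1_{\{|u|>a_0\}}+C\Big(\frac1{J(M)}+\kappa(|u|/a)\Big)J(Df),\tag{10}$$
where
$$\kappa=\frac1{s_1s_2}\mathbf 1_{(s_N/s_1,\ s_2/s_1]}+\frac1{s_1}\mathbf 1_{(s_2/s_1,\ 4]}.$$
Since $\log(s_2/s_N)\le s_2$,
$$\int_0^\infty\kappa(t)\frac{dt}t=\frac{\log(s_2/s_N)}{s_1s_2}+\frac{\log(4s_1/s_2)}{s_1}\le\frac{C\log(2s_1/s_2)}{s_1}.$$

For small $c_0$, the first term of (10) integrates to at most half of the right side of (9). Average over $a\in[a_0,a_1]$ with the probability measure $da/(a\log(a_1/a_0))$. We obtain
$$2^{-N-1}|Q|\le C\Big(\frac1{J(M)}+\frac{\log(2s_1/s_2)}{s_1\log(a_1/a_0)}\Big)\int_QJ(Df),$$
which is the claim. ∎

### A.4. Step 4

Let $\|f-\eta\|_1\le\epsilon$. Divide $\mathcal X$ into cubes of side $h=1/\lceil\epsilon^{-1/2}\rceil$, and set $a_0=\epsilon^{4/5}$ and $a_1=\epsilon^{3/5}$. If $C_0$ is large, then $a_1\le c_0h$, and on each cube $Q$,
$$|D\eta-D\eta(x_Q)|\le1,\qquad|\eta(x)-\eta(x_Q)-D\eta(x_Q)(x-x_Q)|\le NA^2\epsilon\le a_0/2.$$

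Call $Q$ *bad* if $|f-\eta|>a_0/2$ on more than a fraction $c_0$ of $Q$. By Markov's inequality, the bad cubes have total measure at most $2\epsilon^{1/5}/c_0$. For large $C_0$, this is at most $\frac12(2A)^{-N}$. By (5), the bad cubes then carry at most half of $\int W_\ell(D\eta)$.

On every other cube, Lemma 5 applies with $M=D\eta(x_Q)$ and $\log(a_1/a_0)=\ell/5$. Together with (4) and $W_{\ell/5}\ge W_\ell/5$, it gives $\int_QJ(Df)\ge c\int_QW_\ell(D\eta)$. Summing over these cubes proves the lower bound in (2). ∎

## B. Proof of Theorem 2

Write $u=f-\eta$, $w=J(D\eta)$ and $\alpha=|\xi_f-\xi_\eta|\le2$. Since $A\ge2$, we absorb constant factors into $A^C$. The proof has three steps.

- **Step 1:** Control $Du$ by $\alpha$.
- **Step 2:** Express $\mathcal P_G(\eta)$ as an integral over the graph of $f$, using a cutoff at a level $a$.
- **Step 3:** Average over $a$ so that the cutoff errors are absorbed.

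### B.1. Step 1

For a unit vector $e\in\mathbb R^N$, put $\zeta=(e,Df\,e)$. Since $\zeta\wedge\xi_f=0$, the distance from $\zeta$ to the tangent plane of the graph of $\eta$ is $|\zeta\wedge\xi_\eta|\le\alpha|\zeta|$. The linear map $dz-D\eta\,dx$ vanishes on that plane, has operator norm at most $2A$, and sends $\zeta$ to $Du\,e$. Hence $|Du\,e|\le2A\alpha|\zeta|$.

We have both $|\zeta|\le J(Df)$ and $|\zeta|\le2A+|Du\,e|$. These give, respectively,
$$|Du|\le CA\,\alpha\,J(Df),\tag{11}$$
and
$$J(Df)\le A^C\quad\text{wherever }\alpha\le1/(4A).\tag{12}$$

### B.2. Step 2

For $0<a\le1/2$, define
$$B=(I+D\eta^TD\eta)^{-1}D\eta^T,\qquad\theta(u)=\chi(|u|/a)\,u,\qquad F_a(x)=x+B(x)\theta(u(x)).$$
The map $F_a:\mathcal X\to\mathcal X$ is homotopic to the identity, so
$$\mathcal P_G(\eta)=\int_{\mathcal X}w(F_a)\det DF_a\,dx.\tag{13}$$

At each $x$, put $\vartheta=D\theta(u)(dz-D\eta\,dx)$, and consider the $N$-covector
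$$\omega_a=w\bigwedge_{j=1}^N\big(dx^j+(B\vartheta)^j\big).$$
The integrand of (13) differs from $\omega_a(\xi_f)J(Df)$ in two ways: $w$ is evaluated at $F_a(x)$, and the $j$-th factor has the additional term $((dB)\theta)^j$. The factors of $\omega_a$, and the quantities $w$, $|Dw|$, $|B|$ and $|DB|$, are all bounded by $A^C$. Also $|\theta|\le\min\{|u|,2a\}\le1$. Expanding the product gives
$$\big|w(F_a)\det DF_a-\omega_a(\xi_f)J(Df)\big|\le A^C\min\{|u|,2a\}\,J(Df).\tag{14}$$

**Lemma 6.** *At every point,*
$$\omega_a(\xi_f)\le\begin{cases}1-\alpha^2/2,&|u|\le a,\\ Cw/J(Df)+C(1+A^{r-1}\alpha),&a<|u|<2a,\\ w/J(Df),&|u|\ge2a.\end{cases}$$

*Proof.* At the given point, diagonalize $D\eta$ as in Lemma 5, preserving the orientation of $\mathbb R^N$. Then
$$\omega_a=\bigwedge_{j=1}^N\Big(s_jdx^j+\frac{\sigma_j}{s_j}\vartheta^j\Big).$$
If $|u|\le a$, the factors are the orthonormal covectors $(dx^j+\sigma_jdz^j)/s_j$. Thus $\omega_a(\xi_f)=\langle\xi_\eta,\xi_f\rangle=1-\alpha^2/2$. If $|u|\ge2a$, then $\vartheta=0$, and the claim follows from $(dx^1\wedge\dots\wedge dx^N)(\xi_f)=1/J(Df)$.

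In the remaining case, write $\omega_a=b\,dx^1\wedge\dots\wedge dx^N+\beta$, where each term of $\beta$ contains a $dz$. By Sylvester's determinant identity,
$$b=w\det(I_N-B\,D\theta\,D\eta)=w\det(I_L-D\theta\,D\eta\,B).$$
The matrix $D\eta\,B$ has operator norm at most $1$ and rank at most $N$, and $D\theta$ has operator norm at most $C$. Hence $|b|\le Cw$.

For $j>r$, the $j$-th factor of $\omega_a$ is $dx^j$. For $j\le r$, its $dx$ part has norm at most $CA$, and its $dz$ part has norm at most $C$. Therefore $|\beta|\le CA^{r-1}$.

Finally, $\vartheta$ vanishes on the tangent plane of the graph of $\eta$. So $\omega_a(\xi_\eta)=1$, and $|\beta(\xi_\eta)|=|1-b/w|\le C$. It follows that $\beta(\xi_f)\le C+CA^{r-1}\alpha$. ∎

### B.3. Step 3

Let $n=\lceil K_1A^{r-1}\rceil$, $a_1=A^{-K_2}$ and $a_0=2^{-n}a_1$, where $K_1,K_2\ge1$ are large constants chosen below. Choose $a\in[a_0,a_1]$ at random, with distribution function
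$$q(t)=\big(n^{-1}\log_2(t/a_0)\big)^2\qquad(a_0\le t\le a_1),$$
extended by $0$ below $a_0$ and by $1$ above $a_1$. For every $t\ge0$,
$$\mathbb P(a<t<2a)=q(t)-q(t/2)\le2\sqrt{q(t)}/n.$$

Write $q=q(|u(x)|)$ and $H(x)=\mathbb E[w(F_a)\det DF_a]$. Since $\alpha\le2$, we have $(1-q)(1-\alpha^2/2)\le1-q/2-\alpha^2/8$. Thus (14) and Lemma 6 give
$$H\le\Big[1-\frac q2-\frac{\alpha^2}8+\frac{C(1+A^{r-1}\alpha)\sqrt q}n+A^C\min\{|u|,2a_1\}\Big]J(Df)+Cw\mathbf 1_{\{|u|>a_0\}},$$
with constants independent of $K_1$ and $K_2$.

Suppose first that $\alpha>1/(4A)$. As $r\ge2$, we have $1+A^{r-1}\alpha\le5A^{r-1}\alpha$. For large $K_1$, the fourth term in the bracket is at most
$$\alpha\sqrt q/4\le q/2+\alpha^2/32.$$
For large $K_2$, the fifth is at most $\alpha^2/32$. The bracket is then at most $1-\alpha^2/16$.

Suppose next that $\alpha\le1/(4A)$. By (12), the fourth and fifth terms, multiplied by $J(Df)$, total at most $A^C(\mathbf 1_{\{|u|>a_0\}}+|u|)$.

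In both cases,
$$H\le(1-\alpha^2/16)J(Df)+A^C|u|/a_0.$$
By (13), $\int H=\mathcal P_G(\eta)$. Since $A^C/a_0=A^{C+K_2}2^n\le e^{C'A^{r-1}}$, integration proves (3). ∎

## C. Proof of Theorem 3 and Optimality

We use the setting of §3. Step 1 estimates the volume of maps near $\eta_A$. Step 2 proves (a) and (b), and Step 3 proves (c).

### C.1. Step 1

**Lemma 7.** *There are $\epsilon_0,c_1,C>0$ such that the following hold for every integer $A\ge2$.*

*(i) For each integer $n\ge1$, some $f\in\mathcal M$ has $\|f-\eta_A\|_2\le C2^{-n}$ and $\mathcal P_G(f)\le CAn$.*

*(ii) If $f\in\mathcal M$, $0<\epsilon\le\epsilon_0$, $\|f-\eta_A\|_1\le\epsilon$ and $0<\gamma\le1$, then*
$$\int_{\mathcal X}J(\gamma Df)\,dx\ge c_1\min\{(\gamma A)^r,\ \gamma A\log(1/\epsilon)\}.$$

*In particular, $V_\epsilon(\eta_A)\asymp\min\{A^r,A\log(1/\epsilon)\}$ for $\epsilon\le\epsilon_0$.*

*Proof.* (i) Take the period cells as the children of the root, follow them with $n$ dyadic generations, and label every node by the mean of $\eta_A$ over its set. The period cells all have the same mean, so they cost nothing. By (6), each later generation costs at most $CA$. On the leaves, $|f_*-\eta_A|\le C2^{-n}$. Apply Lemma 4.

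(ii) Fix an open cube $U\subset\mathcal X$ on which $\sigma_r(D\eta)\ge c$. Divide $\mathcal X$ into cubes of side $h=1/(A\lceil\epsilon^{-1/2}\rceil)$. For small $\epsilon_0$, the cubes with $Ax_Q\in U$ have total measure at least $|U|/2$. Discard those on which $|f-\eta_A|>\epsilon^{4/5}/2$ on more than a fraction $c_0$. This removes measure at most $2\epsilon^{1/5}/c_0\le|U|/4$.

On each remaining cube, compare $\gamma f$ with the first-order Taylor polynomial of $\gamma\eta_A$ at $x_Q$. Its linear part $M$ has $\sigma_1\asymp\sigma_r\asymp\gamma A$. Hence
$$J(M)\ge c(\gamma A)^r,\qquad s_1\ge c\gamma A,\qquad s_1/s_2\le C.$$
The Taylor error is at most $C\gamma\epsilon$, and $s_1h\ge c\gamma\epsilon^{1/2}$. So Lemma 5 applies with $a_0=\gamma\epsilon^{4/5}$ and $a_1=\gamma\epsilon^{3/5}$, once $\epsilon_0$ is small independently of $\gamma$ and $A$. Summing over the cubes proves (ii).

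The last assertion follows from (i), from (ii) with $\gamma=1$, and from the competitor $f=\eta_A$. ∎

**Optimality in Theorem 2.** When $L\ge r+1$, a map $\eta$ of maximal rank $r$ exists: embed $(\sin2\pi x^1,\dots,\sin2\pi x^r)$ affinely into the simplex. The map $\eta_A$ is $CA$-regular, and $\mathcal P_G(\eta_A)\ge cA^r$. For large $A$, apply Lemma 7(i) with $n=\lfloor c'A^{r-1}\rfloor$ and $c'$ small. The resulting $f$ satisfies
$$\mathcal P_G(f)\le\tfrac12\mathcal P_G(\eta_A),\qquad\|f-\eta_A\|_1\le C2^{-n}.$$
The coefficient of $\|f-\eta_A\|_1$ in (3) must therefore be at least $e^{c''A^{r-1}}$.

### C.2. Step 2

Put $t=\lambda A=e^{-\ell}$. We take $\ell_0$ large throughout.

**Part (a).** The choice $f=\eta_A$ gives $\mathcal P(f)\le CtA^{r-1}$. Lemma 7(i) with $n=\lceil\ell\rceil$ gives an $f$ with $\|f-\eta_A\|_2^2\le Ct$ and $\mathcal P(f)\le Ct\ell$. This proves the upper bound.

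For the lower bound, if $\|f-\bar z\|_2^2\ge\sqrt t$, then $\mathcal P(f)\ge\sqrt t\ge t\ell$. Otherwise,
$$\|f-\eta_A\|_1\le t^{1/4}+t^{1/2}\le t^{1/5}.$$
Lemma 7(ii) with $\gamma=1$ then gives $\lambda\mathcal P_G(f)\ge(c_1/5)\,t\min\{A^{r-1},\ell\}$.

**Part (b).** By (a), $\mathcal P(f)\le Ct\ell$. Hence
$$\|f-\eta_A\|_2^2\le Ct\ell,\qquad\mathrm{TV}(f)\le\mathcal P_G(f)\le C_1A\ell.\tag{15}$$
In particular, $\|f-\eta_A\|_1\le t^{1/5}$.

To bound $\mathrm{TV}(f)$ from below, note that (1) gives
$$J(\gamma M)\le1+\gamma|M|+\gamma^2J(M)\qquad(0<\gamma\le1).$$
Fix $\gamma=\min\{1,c_1/(10C_1)\}$, and take the constant $c$ in (b) to be at most $\gamma^{r-1}$. Then $\ell\le(\gamma A)^{r-1}$, so Lemma 7(ii) and (15) yield
$$\frac{c_1}5\gamma A\ell\le\int J(\gamma Df)\le1+\gamma\,\mathrm{TV}(f)+\frac{c_1}{10}\gamma A\ell.$$
For large $\ell_0$, it follows that $\mathrm{TV}(f)\ge c_1A\ell/20$.

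For the last assertion of (b), relabel the coordinates so that the leading $r\times r$ minor of $D\eta$ is nonzero at some point of $(0,1)^N$. For a map $g$, put $\Psi_g=(g^1,\dots,g^r,x^{r+1},\dots,x^N)$. Then $\Psi_\eta$ is a diffeomorphism near some closed ball $B_0\subset(0,1)^N$.

By Brouwer degree, there is $c_2>0$ such that $\Psi_g(B_0)$ contains a fixed ball whenever $g$ is smooth and $|g-\eta|<c_2$ on $B_0$. For such $g$, the area formula gives $\int_{B_0}|\wedge^rDg|\ge c_3$.

After rescaling, every period cell on which $|f-\eta_A|<c_2$ contributes at least $c_3A^{r-N}$ to $\mathcal P_G(f)$. By (15), such cells form a fraction at most $C_1\ell/(c_3A^{r-1})$ of all cells. This is at most $1/2$ if $c$ is small. We also take $c\le c_2$.

### C.3. Step 3

Under the assumptions of (c),
$$\|f-\bar z\|_2^2+\lambda\mathcal P_G(f)\le\lambda^2+\lambda\mathcal P_G(\eta_A).$$
Thus $\mathcal P_G(f)\le\mathcal P_G(\eta_A)+\lambda\le CA^r$ and $\|f-\eta_A\|_1\le C\sqrt{\lambda A^r}$. Since $\eta_A$ is $CA$-regular, Theorem 2 gives
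$$\int|\xi_f-\xi_{\eta_A}|^2J(Df)\le e^{CA^{r-1}}\lambda^{1/2}.$$
By (11) and the Cauchy–Schwarz inequality,
$$\mathrm{TV}(f-\eta_A)\le CA\,\mathcal P_G(f)^{1/2}\Big(\int|\xi_f-\xi_{\eta_A}|^2J(Df)\Big)^{1/2}\le e^{C_2A^{r-1}}\lambda^{1/4}.$$
As $\lambda\le e^{-\ell}$, this is at most $\lambda^{1/5}$ when $\ell\ge20C_2A^{r-1}$. This completes the proof of Theorem 3. ∎

### C.4. The additive term in Theorem 1

Let $N=r=2$, and let $n$ be a large integer. Choose a smooth nondecreasing $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(t+1)=\varphi(t)+1$. We require that $\varphi'$ be supported in $\mathbb Z+[0,1/n]$, with $|\varphi'|\le Cn$ and $|\varphi''|\le Cn^2$. Put
$$\tilde\eta(x)=\eta\big(\varphi(n^2x^1)/n,\ \varphi(n^2x^2)/n\big).$$
This map is $A$-regular with $A=Cn^3$, and $\mathrm{TV}(\tilde\eta)\le Cn$. Take $\epsilon=A^{-C_0}$, so that $\ell\asymp\log n$.

The derivative $D\tilde\eta$ has rank two only on a set of measure at most $n^{-2}$, and there $W_\ell(D\tilde\eta)\le Cn^2\ell$. Elsewhere, $W_\ell(D\tilde\eta)\le1+|D\tilde\eta|$. Hence
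$$\int W_\ell(D\tilde\eta)\le Cn.$$
On the other hand, $|\varphi(t)-t|\le1$ implies $|\tilde\eta-\eta_n|\le C/n$. Lemma 7 therefore gives
$$V_\epsilon(\tilde\eta)\ge V_{C'/n}(\eta_n)\ge cn\log n\ge c'\,\mathrm{TV}(\tilde\eta)\log A.$$
So the factor $\log A$ in (2) cannot be replaced by $o(\log A)$. ∎
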